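# Stochastic approximation of degenerate minima with improved asymptotic speed

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Let $\delta_t$ be the error in locating the point of minimum $\theta$ of a function $f$ on $R^k$ after $t$ noisy observations of its values. Fabian (1967) obtained $E\delta_t^2=O(t^{-s/(s+1)})$ for a non-degenerate minimum near which the pure derivatives of order $s+1$ are bounded. We keep the smoothness assumption and drop non-degeneracy. One procedure, depending only on $k$ and $s$, gives

$$E\delta_t^2=O\big(t^{-(s+1-\nu)/(s+1)}\big)$$

for every fixed $f$ of this smoothness whose minimum is well separated and has index $\nu\le s-1$ (Theorem 5.1). The index, defined in 3.2, is 1 at a non-degenerate minimum. It is at most $q-1$ if $f(x)-f(\theta)$ grows at least like $\|x-\theta\|^q$ with $q\le s$. So a flat minimum of a sufficiently smooth function can still be located at a speed arbitrarily near $t^{-1}$. The method replaces the equation "gradient $=0$" by a regular system in higher derivatives, chosen from the observations.

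For normal errors, the resulting exponent $(s+2-q)/(s+1)$ cannot be improved by any procedure, for any even $q\le s$. Theorem 5.3 shows more. For each $f$ as above that is infinitely differentiable near $\theta$, it gives the exact minimax order on a family of functions obtained from $f$ by small changes of coordinates. Our procedure attains that order whenever the Hessian at $\theta$ has corank at most two, hence always for $k\le2$. The bound is uniform on each such family. It cannot be uniform across different kinds of degeneracy (Remark 5.4).

**2. Introduction.** Theorem 5.1 of Fabian (1967) assumes that the gradient $D$ satisfies $(x-\theta)'D(x)\ge K_0\|x-\theta\|^2$. Under this condition the exponent $s/(s+1)$ is optimal (Chen (1988), Polyak and Tsybakov (1990)). Later work let the order of the design increase (Fabian (1969)), gave non-asymptotic bounds (Bach and Perchet (2016), Akhavan et al. (2024)) and settled the dependence on the dimension (Zhang et al. (2026), Loginov et al. (2026)). Where these papers bound the distance to $\theta$, they rely on at least quadratic growth of $f$.

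Without it, methods that follow the gradient slow down. For $f(x)=x^4$, even the noiseless recursion $X_{n+1}=X_n-an^{-1}f'(X_n)$, started at a small $X_1\ne0$, has $X_n^2\sim(8a\log n)^{-1}$. Under growth of order $q$, the known minimax order of the squared error is $t^{-1/(q-1)}$, and this with noisy observations of the *gradient* (Ramdas and Singh (2013); see also Yu, Banerjee and Ritov (2025)). For $4\le q\le s$ the speed proved below is faster by a power of $t$, and only function values are used. There is no conflict, because those lower bounds are uniform over classes without higher smoothness.

The reason for the gain is that degeneracy itself provides equations for $\theta$. The minimum of $x^4$ is a simple zero of the third derivative. In several dimensions the equations are non-linear and depend on the unknown $f$, but only finitely many systems have to be considered. They are the Jacobian extensions of Boardman (1967) and Mather (1973). The same construction, under the name of deflation, restores the speed of Newton's method at singular zeros (Leykin, Verschelde and Zhao (2006), Hauenstein and Wampler (2013)).

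There are related ideas in statistics. Lee and Liao (2018) use a known degeneracy as an additional estimating equation. Heinrich and Kahn (2018) find a similar gap between pointwise and uniform speeds for mixtures. Akhavan, Louati and Tsybakov (2026) minimize a prescribed, strongly convex derivative from observations of the function itself; for $k=1$ and a known order of flatness, our problem is locally of that kind. I know of no earlier result giving the speeds below for a minimum of unknown degeneracy.

Throughout, $k\ge1$ and $s\ge2$ are fixed integers and $p=s+1$. The function $f$ is Borel, $C(\epsilon)$ is the closed ball of radius $\epsilon$ about $\theta$, and $D_p$ is the vector of the pure derivatives $\partial^pf/\partial(x^{(i)})^p$. We use two conditions.

(A) For every $\eta>0$, $\inf\{f(x)-f(\theta):\|x-\theta\|\ge\eta\}>0$.

(B) For some $\epsilon>0$, $D$ and $D_p$ exist and are bounded in norm by $K_1$ on $C(2\epsilon)$.

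An observation at $x$ is $f(x)$ plus an error which, given the past, has mean zero and variance at most $\sigma^2$. A procedure chooses each point of observation, and the approximation $T_t$, measurably from the earlier observations and an independent random seed. We put $\delta_t=\|T_t-\theta\|$.

For multi-indices $\alpha$, the vector $z_f(x)=(\partial^\alpha f(x))_{1\le|\alpha|\le s}$ is the *jet* of $f$ at $x$. The symbol $|g|_j$ denotes the sum of the suprema over $R^k$ of the operator norms of the derivatives of $g$ of orders $0,\dots,j$. The letter $K$ stands for constants that may change from line to line.

**3. The equations and the choice of $Y_n$.** Fix a set $U$ of $p$ distinct points in $[-1,1]$. Let $L_{x,c}$ be the polynomial of degree at most $s$ in each variable that agrees with $f$ on $x+cU^k$, and put

$$d_\alpha(x,c)=\partial^\alpha L_{x,c}(x)=c^{-|\alpha|}\sum_{u\in U^k}v_{\alpha,u}f(x+cu).\tag{3.1}$$

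The weights $v_{\alpha,u}$ do not depend on $f$, $x$ or $c$. The first lemma, which is of a classical kind, shows that (B) also controls the mixed derivatives.

LEMMA 3.1. *Under* (B), *$f$ is $s$ times continuously differentiable in a neighborhood of $C(\epsilon)$. For $x,y\in C(\epsilon)$, $c<\epsilon/(2\sqrt k)$ and $1\le|\alpha|\le s$,*

$$|d_\alpha(x,c)-\partial^\alpha f(x)|\le Kc^{p-|\alpha|},\tag{3.1.1}$$

$$\|z_f(x)\|\le K,\qquad\|z_f(x)-z_f(y)\|\le K\|x-y\|^{1/p},\tag{3.1.2}$$

*where $K$ depends only on $k,s,U,\epsilon,K_1$.*

PROOF. Let $x\in C(3\epsilon/2)$, and use the supremum norm on the cube $x+[-c,c]^k$. Interpolation $\Pi_i$ in the $i$th variable is an operator whose norm is bounded independently of $c$, and $\|f-\Pi_if\|\le K_1(2c)^p/p!$. Since

$$f-L_{x,c}=\sum_{i=1}^k\Pi_1\cdots\Pi_{i-1}(f-\Pi_if),$$

we get $\|f-L_{x,c}\|\le Kc^p$.

If $c/2\le c'\le c$, the polynomial $L_{x,c}-L_{x,c'}$ is therefore bounded by $Kc^p$ on the cube of half-side $c/2$. Rescaling, and using the equivalence of norms on a finite-dimensional space, we obtain

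$$|d_\alpha(x,c)-d_\alpha(x,c')|\le Kc^{p-|\alpha|}.$$

Summation over $c,c/2,c/4,\dots$ shows that $d_\alpha(\cdot,c)$ converges uniformly as $c\to0$, with error at most $Kc^{p-|\alpha|}$. The limit is continuous, because $f$ is Lipschitz.

Formula (3.1) is exact for polynomials of degree $s$. Transferring the differences to a test function therefore identifies the limit with the distributional derivative $\partial^\alpha f$. This proves the differentiability and (3.1.1).

For a fixed $c$, $d_\alpha(\cdot,c)$ is bounded, since $\sum_uv_{\alpha,u}=0$ and $f$ is Lipschitz. This gives the first part of (3.1.2). For small $c$,

$$|\partial^\alpha f(x)-\partial^\alpha f(y)|\le Kc+Kc^{-s}\|x-y\|.$$

Taking $c=\|x-y\|^{1/p}$ gives the second part for close $x,y$; for the others it follows from the first. ∎

DEFINITION 3.2. Consider polynomials $F$ in indeterminates $z_\alpha$, $|\alpha|\ge1$. Such a polynomial has *order* at most $j$ if it involves only $|\alpha|\le j$. Define $\partial_iF$ by the chain rule and $\partial_iz_\alpha=z_{\alpha+e_i}$. For a finite list $\mathcal I$ of polynomials, let $J_{\mathcal I}$ be the matrix $(\partial_iF)$, with one row for each $F\in\mathcal I$. Its value at $z_f(x)$ is the Jacobian matrix of the functions $x\mapsto F(z_f(x))$.

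Start with $\mathcal I_1=\{z_{e_1},\dots,z_{e_k}\}$. Given $\mathcal I_j$, let $r_j$ be the rank of $J_{\mathcal I_j}$ at $z_f(\theta)$.

- If $r_j=k$, stop and call $\nu=j$ the *index* of the minimum.
- If $r_j<k$, form $\mathcal I_{j+1}$ by adjoining to $\mathcal I_j$ all minors of $J_{\mathcal I_j}$ of size $r_j+1$.

The members of $\mathcal I_j$ have order at most $j$ and vanish at $z_f(\theta)$. The rank $r_j$ depends only on the Taylor polynomial of $f$ of degree $j+1$ at $\theta$. Under (B) the construction makes sense for $j\le s-1$, and "$\nu\le s-1$" means that it stops in this range. For infinitely differentiable $f$ it makes sense for all $j$.

For each $j\le\nu$ with $r_j>0$, take the largest modulus of a minor of size $r_j$ of $J_{\mathcal I_j}(z_f(\theta))$. Let $\Delta>0$ be the least of these numbers.

The numbers $k-r_j$ form the Thom–Boardman symbol of the gradient. For infinitely differentiable $f$, let $I_j$ be the ideal of smooth germs at $\theta$ generated by the functions that $\mathcal I_j$ defines. Then $r_j$ and $I_{j+1}$ may be computed from any generators of $I_j$, in any smooth coordinates (Boardman (1967), Mather (1973)). Indeed, such changes multiply the Jacobian matrix, modulo $I_j$, by other matrices, and the Cauchy–Binet formula applies. In particular, $\nu$ does not depend on the coordinates.

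EXAMPLE 3.3. The index is 1 exactly when the Hessian at $\theta$ is non-singular.

For $x^4+x^2y^4+y^8$ one finds $r_1=r_2=0$ and $I_3=(x,y^3)$, $I_4=(x,y^2)$, $I_5=(x,y)$. Thus $\nu=5$, although the function grows only like $y^8$ along one axis.

For $x^2y^2+\exp(-1/(x^2+y^2))$ one has $\nu=3$, although the function is infinitely flat along both axes.

PROCEDURE 3.4. Put $X_1=0$. Step $n$ has three parts. Ties are broken by a fixed rule.

(i) *Survey.* To *measure* $f$ at a point, take $2n^2+1$ successive groups of $n^3$ observations there and form the median of the group means (a device of Nemirovsky and Yudin (1983)). For each $x$ in the grid

$$\Gamma_n=\{x\in n^{-1}Z^k:\|x\|\le n\},$$

measure $f$ at $x$, obtaining $\hat f(x)$. Measure it also on $x+n^{-1/p}U^k$, obtaining from (3.1) an estimate $\hat z(x)$ of the jet.

Let $x_n^*$ minimize $\hat f$ on $\Gamma_n$, and put

$$W_n=\{x\in\Gamma_n:\hat f(x)\le\hat f(x_n^*)+3/n\}.$$

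Let $B_n$ be the set of points at distance at most $\sqrt k/n$ from the convex hull of $W_n$.

(ii) *Selection.* Call a polynomial $F$ *null* if $|F(\hat z(x))|\le n^{-1/(2p)}$ for at least one $x\in W_n$. Carry out the construction in 3.2 for $j\le s-1$, taking as the rank the largest size of a minor that is not null (zero if there is none).

If the construction stops, choose the $k$-tuple $F_n$ from the last list that maximizes $|\det J_{F_n}(\hat z(x_n^*))|$. This maximum is positive. Put $G_n=J_{F_n}(\hat z(x_n^*))^{-1}$.

(iii) *Correction.* Let $\bar X_n$ be the projection of $X_n$ on $B_n$, and let $c_n=2^{-n/(2p)}$. Take $2^n$ observations at each point of $\bar X_n+c_nU^k$ and insert their means in (3.1). Truncate each resulting component to the interval of radius 1 about the corresponding component of $\hat z(x_n^*)$, and call the vector obtained $Z_n$. Put

$$Y_n=G_nF_n(Z_n),\qquad X_{n+1}=\text{the projection of }\bar X_n-Y_n\text{ on }B_n.\tag{3.4.1}$$

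If the construction in (ii) did not stop, use $Y_n=0$.

The survey takes a number of observations polynomial in $n$. So the total $t_n$ for the first $n$ steps is non-random and satisfies $2^n\le t_n\le K2^n$. Set $T_t=X_{n+1}$ for $t_n\le t<t_{n+1}$, and $T_t=0$ for $t<t_1$.

REMARK 3.5. The procedure needs no knowledge of $\nu$, $\sigma$, $\epsilon$, $K_1$ or the growth of $f$. It has been chosen for ease of proof. The grid and the lists grow very quickly with $k$ and $s$, and no claim is made about small samples or computing cost.

**4. Preparatory lemmas.** We first bound the index by the order of growth.

LEMMA 4.1. *Let* (B) *hold, let $q$ be an integer with $2\le q\le s$, and suppose that near $\theta$*

$$f(x)-f(\theta)\ge K_0\|x-\theta\|^q,\qquad K_0>0.\tag{4.1.1}$$

*Then $\nu\le q-1$. If in addition, near $\theta$,*

$$f(x)-f(\theta)\le K_2\|x-\theta\|^q,\tag{4.1.2}$$

*then $\nu=q-1$, and $\Delta$ has a positive lower bound depending only on $k,q,K_0,K_2$.*

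PROOF. Replace $f$ by its Taylor polynomial of degree $q$. This preserves $r_1,\dots,r_{q-1}$, and it preserves (4.1.1) with $K_0/2$. We identify members of the lists with the functions they define.

Suppose that $r_{q-1}<k$. Choose nested sets $\mathcal G_1\subset\dots\subset\mathcal G_{q-1}$, where $\mathcal G_j\subset\mathcal I_j$ has $r_j$ members whose gradients at $\theta$ are independent. The common zeros of $\mathcal G_{q-1}$ near $\theta$ form a manifold of dimension $k-r_{q-1}\ge1$. Take a smooth curve $\gamma$ in it with $\gamma(0)=\theta$ and $\gamma'(0)\neq0$. We claim that

$$g(\gamma(u))=O(|u|^{q+1-j})\qquad\text{for }g\in\mathcal I_j,\ 1\le j\le q.\tag{4.1.3}$$

For $j=q$ this holds because $g(\theta)=0$. Assume it for $j+1$, and let $g\in\mathcal I_j$. Choose $r_j$ columns in which the minor $M$ of the Jacobian matrix of $\mathcal G_j$ is non-zero at $\theta$; put $M=1$ if $r_j=0$. Near $\theta$ we can write

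$$\nabla g=\sum_{h\in\mathcal G_j}a_h\nabla h+w,$$

with smooth $a_h$ and with $w$ zero in the chosen columns. By the Schur complement formula, each other component of $w$ is zero or is, up to sign, a minor of size $r_j+1$ divided by $M$. These minors belong to $\mathcal I_{j+1}$. Every $h\in\mathcal G_j$ vanishes along $\gamma$, so

$$\frac d{du}g(\gamma(u))=\langle w(\gamma(u)),\gamma'(u)\rangle=O(|u|^{q-j}).$$

Integration proves (4.1.3). The case $j=1$ gives $D(\gamma(u))=O(|u|^q)$. Hence $f(\gamma(u))-f(\theta)=O(|u|^{q+1})$, contradicting (4.1.1).

Now let (4.1.2) hold too. All derivatives of orders $1,\dots,q-1$ vanish at $\theta$. So $r_j=0$ for $j\le q-2$, and $\mathcal I_{q-1}$ consists of all $z_\alpha$ with $1\le|\alpha|\le q-1$. Let $Q$ be the Taylor form of degree $q$. The kernel of $J_{\mathcal I_{q-1}}(z_f(\theta))$ is $\{e:\partial_eQ\equiv0\}$. It is trivial, because $\partial_eQ(e)=qQ(e)>0$ for $e\ne0$. Finally, $\Delta$ is a positive continuous function of $Q$ on the compact set of forms with $K_0\le Q\le K_2$ on the unit sphere. ∎

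LEMMA 4.2. *Let* (A) *and* (B) *hold, with $\nu\le s-1$. There are numbers $\eta_n\to0$ and events $A_n$, determined by the observations up to the end of the $n$th survey, such that for all large $n$ we have $P(A_n^c)\le2^{-n^2}$ and, on $A_n$:*

(a) *$\theta\in B_n\subset C(\eta_n)$, and $\|\hat z(x)-z_f(\theta)\|\le\eta_n$ for all $x\in W_n$;*

(b) *the selection produces the lists $\mathcal I_1,\dots,\mathcal I_\nu$, and $|\det J_{F_n}(z_f(\theta))|\ge\Delta/2$.*

PROOF. Let $A_n$ be the event that every measurement of step $n$ errs by at most $1/n$. Given the past, a group mean errs by more than $1/n$ with probability at most $\sigma^2/n$, which is at most $1/16$ for large $n$. A median errs by more than $1/n$ only if at least $n^2+1$ group means do. This has probability at most

$$2^{2n^2+1}16^{-n^2-1}\le4^{-n^2}.$$

There are polynomially many measurements, so the bound on $P(A_n^c)$ follows.

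Work on $A_n$, with $n$ large. The grid has a point $y_n$ within $\sqrt k/(2n)$ of $\theta$. Since $D(\theta)=0$, Lemma 3.1 gives $f(y_n)-f(\theta)\le Kn^{-2}\le1/n$. Hence

$$\hat f(y_n)\le f(\theta)+2/n\le\hat f(x_n^*)+3/n.$$

So $y_n\in W_n$ and $\theta\in B_n$. Every $x\in W_n$ has $f(x)\le\hat f(y_n)+4/n\le f(\theta)+6/n$. By (A), the sets $W_n$ and $B_n$ therefore lie in balls about $\theta$ whose non-random radii tend to zero.

For $x\in W_n$, apply (3.1) and (3.1.1) with $c=n^{-1/p}$. The $\alpha$th component of $\hat z(x)-z_f(x)$ has modulus at most

$$K(c^{p-|\alpha|}+n^{-1}c^{-|\alpha|})\le Kn^{-1/p}.$$

With (3.1.2) this proves (a). It also gives

$$\|\hat z(y_n)-z_f(\theta)\|\le Kn^{-1/p}.\tag{4.2.1}$$

Only finitely many polynomials can occur in the selection, and they have a common Lipschitz constant on the bounded set of jets concerned. By (4.2.1), each one that vanishes at $z_f(\theta)$ is null for large $n$. By (a), none whose modulus at $z_f(\theta)$ is at least $\Delta$ is null. Induction on $j$ shows that the ranks and the lists are the true ones. The maximizing property of $F_n$ then gives $|\det J_{F_n}(z_f(\theta))|\ge\Delta-K\eta_n\ge\Delta/2$. ∎

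The lower bound involves a second index. Let $f$ be infinitely differentiable near its minimum $\theta$. Define $\mu$ as the supremum of the integers $m$ for which some smooth vector field $\xi$ satisfies

$$\xi(\theta)\neq0,\qquad\langle\xi(x),D(x)\rangle=O(\|x-\theta\|^m).$$

By straightening $\xi$, this is the same as requiring $\partial f/\partial y^{(1)}=O(\|y\|^m)$ in some smooth coordinates $y$ centered at $\theta$.

LEMMA 4.3. *If $\nu$ is finite, then $1\le\mu\le\nu$. Moreover $\mu=\nu$ if the Hessian at $\theta$ has corank at most two, or if* (4.1.1) *and* (4.1.2) *hold with the same $q$.*

PROOF. Clearly $\mu\ge1$. If $\partial f/\partial y^{(1)}=O(\|y\|^{\nu+1})$, the Taylor polynomial of degree $\nu+1$ does not involve $y^{(1)}$. Every Jacobian matrix formed from it has a zero column, so $r_\nu<k$, which is false. Thus $\mu\le\nu$. Under (4.1.1) and (4.1.2), a constant field gives $\mu\ge q-1=\nu$.

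Let the corank be $d\le2$. If $d=0$, then $\nu=1$. Otherwise the Morse lemma with parameters gives coordinates in which

$$f=f(\theta)+\|w\|^2+g,$$

where $g$ depends on the $d$ remaining variables and vanishes to order at least three. Inductively, the ideal $I_j$ of $f$ is generated by the components of $w$ and the ideal $I_j$ of $g$, since the Jacobian matrix of these generators is block diagonal. So $f$ and $g$ have the same $\nu$, and it suffices to treat $g$.

As $\nu$ is finite, $g$ has a finite order $m$ and a leading form $Q$. We have $r_j=0$ for $j\le m-2$, and $I_{m-1}$ is generated by all derivatives of orders $1,\dots,m-1$. If $r_{m-1}=d$, then $\nu=m-1$ and a constant field suffices.

In the remaining case $\partial_eQ\equiv0$ for some $e\ne0$. Then $d=2$, and $Q$ is a positive multiple of $x^m$ in suitable linear coordinates $(x,y)$. We use a standard normal form (Hörmander (1983), Theorem 7.5.13). If a smooth real $g(x,y)$ has $g(x,0)\sim ax^m$ with $a>0$, then a smooth change of $x$, depending on $y$, brings it to the form

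$$g=x^m+\sum_{i=0}^{m-2}c_i(y)x^i,\qquad c_i(0)=0.$$

Let $b_i$ be the order of vanishing of $c_i$, and let $l=\min_i(i+b_i)$, so that $l\ge m$. Then $\partial_yg$ vanishes to order at least $l-1$. Hence $l-1\le\mu\le\nu$, and it remains to exclude $\nu>l-1$.

Suppose that $\nu>l-1$. Since $\partial_x^{m-1}g=m!\,x$, we have $x\in I_j$ and $r_j=1$ for $m-1\le j\le l-1$. For these $j$ and any $\phi\in I_j$, the minor formed from $x$ and $\phi$ shows that $\partial_y\phi\in I_{j+1}$. Choose $i$ with $i+b_i=l$. Start from $\partial_y^{m-1-i}\partial_x^ig\in I_{m-1}$ and differentiate $l-m$ times in $y$. This gives

$$\phi=\partial_y^{b_i-1}\partial_x^ig\in I_{l-1},\qquad\partial_y\phi(0)=i!\,c_i^{(b_i)}(0)\neq0.$$

The gradients of $x$ and $\phi$ at the origin are independent, so $r_{l-1}=2$. This is a contradiction. ∎

LEMMA 4.4. *Let $f$ be infinitely differentiable near its unique minimum $\theta$, with $\mu\le p-2$. There is a $K$ with the following property. For every $\rho\in(0,1]$ and all small $h>0$ there is a smooth diffeomorphism $\Psi$ of $R^k$, equal to the identity outside $C(Kh)$, such that*

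$$|\Psi-\mathrm{id}|_1\le Kh,\qquad|f\circ\Psi-f|_p\le K\rho,\qquad|f\circ\Psi-f|_0\le K\rho h^p,\tag{4.4.1}$$

$$\|\Psi^{-1}(\theta)-\theta\|\ge\rho h^{p-\mu}/K.\tag{4.4.2}$$

PROOF. Work in coordinates in which $\theta=0$ and $\partial_1f=O(\|y\|^\mu)$. Returning to the original coordinates affects only $K$. Fix a smooth $\zeta$ with values in $[0,1]$, supported in the unit ball and equal to 1 for $\|w\|\le1/2$. Put

$$a=\rho h^{p-\mu}\le h^2,\qquad\Psi(y)=y-a\zeta(y/h)e_1.$$

Then $|\Psi-\mathrm{id}|_1\le Kh$ and $\Psi(ae_1)=0$, which gives (4.4.2).

The functions $V_h(w)=h^{-\mu}(\partial_1f)(hw)$ have derivatives up to order $p$ bounded on $\|w\|\le2$, uniformly in small $h$. Also

$$(f\circ\Psi-f)(hw)=-\rho h^p\zeta(w)\int_0^1V_h\big(w-u(a/h)\zeta(w)e_1\big)\,du.$$

So the derivatives of $f\circ\Psi-f$ of order $j\le p$ are bounded by $K\rho h^{p-j}$. This completes (4.4.1). ∎

**5. Two theorems.** The first theorem gives the speed of Procedure 3.4.

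THEOREM 5.1. *Let* (A) *and* (B) *hold, let $\nu\le s-1$, and put $\beta=(s+1-\nu)/(s+1)$. Then Procedure 3.4 satisfies*

$$E\delta_t^2=O(t^{-\beta}).\tag{5.1.1}$$

*For every $\eta>0$, $t^\beta(\log t)^{-1-\eta}\delta_t^2\to0$ with probability one.*

*In particular, if* (A), (B) *and* (4.1.1) *hold with an integer $q$, $2\le q\le s$, then*

$$E\delta_t^2=O\big(t^{-(s+2-q)/(s+1)}\big).\tag{5.1.2}$$

*The bound* (5.1.1) *is uniform over any family with common $\nu,\epsilon,K_1,\sigma$, a common bound on $\|\theta\|$, and common positive lower bounds for $\Delta$ and for each infimum in* (A). *The requirements on $\nu$ and $\Delta$ are met if* (4.1.1) *and* (4.1.2) *hold with common $q\le s$, $K_0$ and $K_2$.*

REMARK 5.2. Fabian's conditions imply (A), (B) and (4.1.1) with $q=2$. The case $q=2$ of (5.1.2) is thus his speed, obtained without any condition on the gradient away from $\theta$.

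If $f$ satisfies (A) and is real analytic near $\theta$, the Łojasiewicz inequality gives (4.1.1) for some $q$. For any $\eta>0$, every sufficiently large $s$ then yields $E\delta_t^2=O(t^{-1+\eta})$, however degenerate the minimum is.

PROOF OF THEOREM 5.1. Let $n$ be large and work on the event $A_n$ of Lemma 4.2. Put $\varphi(x)=F_n(z_f(x))$. The components of $F_n$ have order at most $\nu\le s-1$. So $\varphi$ is continuously differentiable on $B_n$, with $\varphi(\theta)=0$ and Jacobian matrix $J_{F_n}(z_f(x))$.

By Lemma 4.2 and (3.1.2), $\|G_n\|\le K$ and

$$\|I-G_nJ_{F_n}(z_f(x))\|\le1/4\qquad(x\in B_n).$$

The set $B_n$ is convex and contains $\theta$. Integration along a segment, and the fact that projection on $B_n$ does not increase the distance to $\theta$, give

$$\|\bar X_n-\theta-G_n\varphi(\bar X_n)\|\le\tfrac14\|\bar X_n-\theta\|\le\tfrac14\|X_n-\theta\|.\tag{5.1.3}$$

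Each truncation interval in part (iii) contains the corresponding component of $z_f(\bar X_n)$, so truncation does not increase its error. The errors of different observations are conditionally uncorrelated. Thus (3.1) and (3.1.1) give, for $|\alpha|\le\nu$ and conditionally on everything up to the end of the survey,

$$E\big(Z_{n,\alpha}-\partial^\alpha f(\bar X_n)\big)^2\le K\big(c_n^{2(p-|\alpha|)}+2^{-n}c_n^{-2|\alpha|}\big)\le K2^{-n\beta}.$$

Both $Z_n$ and $z_f(\bar X_n)$ lie in a fixed bounded set. On this set $F_n$ is Lipschitz, and it depends only on the components with $|\alpha|\le\nu$. Hence, conditionally,

$$E\|Y_n-G_n\varphi(\bar X_n)\|^2\le K2^{-n\beta}.\tag{5.1.4}$$

Whether or not $A_n$ occurs, $\|X_{n+1}\|\le n+\sqrt k$. Put $b_n=E\|X_n-\theta\|^2$. From (3.4.1), (5.1.3) and (5.1.4),

$$b_{n+1}\le\tfrac18b_n+K2^{-n\beta}+Kn^22^{-n^2}$$

for all large $n$. Since $2^\beta\le2$, the sequence $2^{n\beta}b_n$ is bounded. As $2^n\le t_n\le K2^n$, this is (5.1.1).

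It also follows that $\sum_nn^{-1-\eta}2^{n\beta}\|X_n-\theta\|^2$ has finite expectation. Its terms therefore tend to zero with probability one, which is the second assertion. Lemma 4.1 gives (5.1.2).

The constants, the numbers $\eta_n$ and the meaning of "large $n$", here and in Lemma 4.2, depend on $f$ only through the quantities listed in the theorem. This proves uniformity, and the last sentence of the theorem follows from Lemma 4.1. ∎

For the converse, let $f_0$ satisfy (A) and be infinitely differentiable near its minimum $\theta_0$. Balls $C(\cdot)$ are now centered at $\theta_0$.

Smooth changes of coordinates fixing $\theta_0$ act on Taylor polynomials of degree $j$ without constant term. Let $\mathcal O_j$ be the orbit of the one belonging to $f_0$. We use two standard facts (Gibson (1979)). First, $\mathcal O_j$ is an embedded submanifold, and hence locally closed. Second, its tangent space at that polynomial consists of the Taylor polynomials of degree $j$ of the functions $\langle\xi,\nabla f_0\rangle$, where $\xi$ is a smooth field with $\xi(\theta_0)=0$.

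For small $\eta>0$, let $\mathcal N_\eta$ be the family of functions $f=f_0\circ\Phi$ such that:

- $\Phi$ is a $C^1$ diffeomorphism, equal to the identity outside $C(\eta)$, with $|\Phi-\mathrm{id}|_1\le\eta$;
- $f-f_0$ is of class $C^p$, with $|f-f_0|_p\le\eta$;
- $z_f(\theta_f)\in\mathcal O_s$, where $\theta_f=\Phi^{-1}(\theta_0)$ is the minimum of $f$.

These functions satisfy (A) and (B) uniformly, and

$$\|z_f(\theta_f)-z_{f_0}(\theta_0)\|\le K\eta.\tag{5.1}$$

If $f_0$ has index $\nu\le s-1$, they all have the same ranks and the same index as $f_0$.

THEOREM 5.3. *Let the errors be independent $N(0,\sigma^2)$ with $\sigma>0$. Let $f_0$ be as above, with indices $\mu$ and $\nu\le s-1$, and put $\beta_0=(s+1-\mu)/(s+1)$. For all sufficiently small $\eta>0$ the following hold.*

(a) *Every procedure satisfies $\liminf_t\,t^{\beta_0}\sup_{f\in\mathcal N_\eta}E_f\delta_t^2>0$.*

(b) *For every procedure there is a fixed $f\in\mathcal N_\eta$ with $\limsup_t\,t^{\beta_0}E_f\delta_t^2>0$.*

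(c) *Some procedure, depending on $f_0$, satisfies $\sup_{f\in\mathcal N_\eta}E_f\delta_t^2=O(t^{-\beta_0})$. If $\mu=\nu$, and in particular if the Hessian of $f_0$ at $\theta_0$ has corank at most two, Procedure 3.4 does so.*

*Taking $f_0(x)=\|x\|^q$ shows that the exponent in* (5.1.2) *cannot be improved for any $k$ and any even $q\le s$, even among functions that also satisfy* (4.1.2).

PROOF. Let $P_f$ and $P_g$ be the laws of the seed and the first $t$ observations under $f$ and $g$. Successive conditioning in the normal likelihood ratio gives

$$E_g(dP_f/dP_g)^2\le e^\kappa,\qquad\kappa=t|f-g|_0^2/\sigma^2.$$

By the Schwarz inequality, for every event $B$,

$$P_f(B)\le e^{\kappa/2}P_g(B)^{1/2},\qquad|P_f(B)-P_g(B)|\le(e^\kappa-1)^{1/2}.\tag{5.3.1}$$

(a) Apply Lemma 4.4 to $f_0$, with a small fixed $\rho$ and $h=t^{-1/(2p)}$. For large $t$, the function $f=f_0\circ\Psi$ belongs to $\mathcal N_\eta$. For the pair $f,f_0$ we have $\kappa\le\kappa_0$, with $\kappa_0$ independent of $t$. The distance $a$ between the two minima is at least $t^{-\beta_0/2}/K$.

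Let $B=\{\|T_t-\theta_0\|\ge a/2\}$. By (5.3.1), either $P_{f_0}(B)\ge e^{-\kappa_0}/4$ or $P_f(B^c)\ge1/2$. In either case one of the two mean square errors is at least $t^{-\beta_0}/K$.

(b) The argument is of the kind used to study superefficiency (compare Brown, Low and Zhao (1997)). Suppose that $t^{\beta_0}E_f\delta_t^2\to0$ for every $f\in\mathcal N_\eta$, where $\eta\le1/2$.

We construct functions $f_i=f_0\circ\Phi_i$, with smooth $\Phi_i$ and minima $\theta_i$, and sample sizes $\tau_1<\tau_2<\cdots$. Start from $\Phi_0=\mathrm{id}$. At stage $i$ a number $\epsilon_i\in(0,\eta2^{-i}]$ is prescribed, and we arrange that

$$|f_i-f_{i-1}|_p+|\Phi_i-\Phi_{i-1}|_1\le\epsilon_i.\tag{5.3.2}$$

The function $f_{i-1}$ has the same $\mu$ as $f_0$, so Lemma 4.4 applies to it. Choose $\rho$ with $K\rho\le\epsilon_i/2$, and then $A$ with $\rho A^{p-\mu}/K\ge3$. Put

$$h=At^{-1/(2p)},\qquad f_i=f_{i-1}\circ\Psi,\qquad\Phi_i=\Phi_{i-1}\circ\Psi.$$

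For large $t$, (5.3.2) holds, $f_i\in\mathcal N_\eta$, and $\|\theta_i-\theta_{i-1}\|\ge3t^{-\beta_0/2}$. The number $\kappa$ for the pair $f_i,f_{i-1}$ is bounded in $t$.

By our supposition, the event $B=\{\|T_t-\theta_{i-1}\|\ge t^{-\beta_0/2}\}$ has probability tending to zero under $f_{i-1}$. By (5.3.1), we can therefore fix $t=\tau_i$ so large that this event, now denoted $B_i'$, has $P_{f_i}(B_i')\le1/4$.

By (5.3.2), $\Phi_i$ converges in $C^1$ to a diffeomorphism $\Phi$, and $f_i-f_0$ converges in $C^p$ to $f-f_0$, where $f=f_0\circ\Phi$. The jets $z_{f_i}(\theta_i)\in\mathcal O_s$ converge to $z_f(\theta_f)$. By (5.1) and local closedness, the limit lies in $\mathcal O_s$ if $\eta$ is small. Thus $f\in\mathcal N_\eta$.

Each $\epsilon_l$ is prescribed after $\tau_1,\dots,\tau_{l-1}$ have been fixed. So we can make every tail $\sum_{l>i}\epsilon_l$ small enough that

$$P_f(B_i')\le1/2,\qquad\|\theta_f-\theta_i\|\le2|\Phi-\Phi_i|_0\le\tau_i^{-\beta_0/2};$$

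the first inequality uses the second part of (5.3.1). Outside $B_i'$ we then have $\|T_{\tau_i}-\theta_f\|\ge\tau_i^{-\beta_0/2}$. Hence $\tau_i^{\beta_0}E_f\delta_{\tau_i}^2\ge1/2$ for all $i$, contrary to the supposition.

(c) Let $z^\mu(x)$ be the part of $z_{f_0}(x)$ with $|\alpha|\le\mu$. Its derivative at $\theta_0$ in a direction $e$ corresponds to the Taylor polynomial of degree $\mu$ of $\partial_ef_0$. If this is tangent to $\mathcal O_\mu$, there is a field $\xi$ with $\xi(\theta_0)=0$ and

$$\langle e-\xi,\nabla f_0\rangle=O(\|x-\theta_0\|^{\mu+1}).$$

By the definition of $\mu$, this forces $e=0$. Consequently, among local defining equations of $\mathcal O_\mu$ there are $k$, forming a map $F$, such that $x\mapsto F(z^\mu(x))$ has a non-singular Jacobian matrix at $\theta_0$. Multiply $F$ by a cutoff equal to 1 near $z^\mu(\theta_0)$, so that it is defined and Lipschitz everywhere.

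Use Procedure 3.4 with $F_n=F$ at every step, with $J_F$ defined by the chain rule and with $Y_n=0$ if $J_F(\hat z(x_n^*))$ is singular. For small $\eta$ and $f\in\mathcal N_\eta$, (5.1) shows that $F$ vanishes at $z_f(\theta_f)$ and that $\det J_F$ is bounded away from zero there. These facts replace Lemma 4.2(b), and the proof of Theorem 5.1 applies with $\mu$ in place of $\nu$.

If $\mu=\nu$, the uniform part of Theorem 5.1 applies directly, since (5.1) bounds $\Delta$ from below on $\mathcal N_\eta$. Lemma 4.3 gives $\mu=\nu$ for corank at most two.

Finally, $f_0=\|x\|^q$ has $\mu=\nu=q-1$. The members of its family $\mathcal N_\eta$ satisfy (4.1.1) and (4.1.2) with common constants, because $\Phi$ and $\Phi^{-1}$ are uniformly Lipschitz. ∎

REMARK 5.4. For even $q$ with $4\le q\le s$, (5.1.2) cannot hold uniformly under the one-sided condition (4.1.1). Take $k=1$, and compare $x^q$ with

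$$f_h(x)=x^q-h^p\psi(x/h),$$

where $\psi$ is smooth with compact support and $\psi(u)=u$ on $[-1,1]$. For small $h$, the minimum of $f_h$ is at $\theta_h=(h^s/q)^{1/(q-1)}=o(h)$.

The functions $f_h$ satisfy (B) and (4.1.1) with constants independent of $h$. On $|x|\le h$ the growth bound is the uniform convexity of $x^q$, and elsewhere it follows from $f_h\ge x^q/2$. With $h=t^{-1/(2p)}$ and normal errors, the argument for Theorem 5.3(a) bounds the maximal risk from below by a multiple of $t^{-s/((s+1)(q-1))}$. This is of larger order than (5.1.2). Some restriction such as the lower bound on $\Delta$ is therefore needed for uniformity.

REMARK 5.5. For corank three the two indices can differ. Let $s\ge20$ and

$$f=x^4+y^4+x^2y^2\sin w+\phi(w),\qquad\phi(w)=w^{20}.$$

Then $I_j=(x,y,w^{20-j})$ for $3\le j\le19$, so $\nu=19$. The field $\partial_w$ shows that $\mu\ge4$. For a field giving order five, the cubic terms would force it to be parallel to $\partial_w$ at the origin. The quartic terms would then put $x^2y^2$ in the ideal $(x^3,y^3)$, which is false. Hence $\mu=4$.

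Now let $\phi$ range over the one-dimensional family $\mathcal N_\eta$ of $w^{20}$. The ranks of $f$ stay the same, and observations on $f$ can be simulated from observations on $\phi$. By Theorem 5.3(b), with normal errors no procedure has $E\delta_t^2=o(t^{-(s-18)/(s+1)})$ for all these $f$. So in this example $\nu$ still gives the best speed attainable on all nearby functions with the same ranks. No such claim is made for every minimum of corank three or more.
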